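# On the Exactness of Gomory-Young Augmentation Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firla, Spille and Weismantel proposed Gomory-Young augmentation vectors as the primal counterpart of Chvátal-Gomory cuts. These vectors come from all-integer pivots whose cut is derived from a row of minimum ratio. We ask whether they are exact: at a non-optimal point, does some sequence of such pivots always lead to an augmentation?

The answer is yes for integral polyhedra, for which we give a finite pivot rule. It is no at Chvátal rank one. On a program with three variables and unbounded objective, every sequence of pivots stalls forever. On bounded variants, every sequence stalls for exponentially many steps.

If unbounded objectives are admitted, the existence of a Gomory-Young vector is undecidable, even in fixed dimension and with an augmentation vector given. For 0/1-programs it is undecidable whether a given augmentation vector is a Gomory-Young vector. It is also undecidable whether the method terminates on a 0/1-program, even if it never has a choice of pivot. Exactness for all polytopes is left open.

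**Key words:** primal algorithm, Gomory-Young vectors, degeneracy, pivot rule, affine root system, undecidability

## 1 Primal versus Dual Completeness

We consider integer programs

$$\max c^Tx:\ x\in\mathcal F:=P\cap\mathbb Z^n,\qquad P:=\{x\in\mathbb R^n: Ax\le b,\ x\ge 0\},\tag{1}$$

with integral data and $b\ge0$. The slack basis then gives an all-integer tableau for the feasible point $0$.

Chvátal-Gomory cuts are complete for (1). Finitely many rounds of them, suitably chosen, turn $P$ into $\operatorname{conv}\mathcal F$ [C73], [S80]. The least number of rounds is the Chvátal rank of $P$. It is bounded in terms of $A$ alone [CGST86].

The primal counterpart described in [FSW99] works as follows. One selects an improving column and a row of minimum ratio, derives from this row a cut with pivot element 1, and pivots on the cut. The resulting step is a Gomory-Young augmentation vector. The step may be zero, and [FSW99] points to a careful selection of pivot columns and rows as the remedy. The primal version of completeness therefore concerns the following problem.

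> **Gomory-Young Augmentation Problem** (GY-AUG)
> Given a tableau whose basic solution is not optimal for (1), decide whether some sequence of these pivots produces an augmentation.

If the analogy with cuts were perfect, the answer would always be yes.

The pivots go back to Ben-Israel and Charnes [BC62], Young [Y68] and Glover [G68]; see [LL02] for a later account. Young and Glover obtain finite algorithms for bounded programs. They add a reference row, and they allow cuts from rows that do not attain the minimum ratio. Without the reference row one speaks of the rudimentary primal algorithm. Mathis [M71] showed that it need not converge under the usual column rule.

The strongest negative result we know is in the report [CW88]. According to its abstract, it gives an example that cycles with period six although the pivot column is always unique. Proposition 3 below shows that a run with a unique improving column and periodic reduced costs can only occur at an optimal point. Examples of this kind therefore do not answer (GY-AUG). On the dual side, Lee [L26] has recently given finite Gomory methods that work with any finite simplex rule.

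After some preparation in Section 2, we prove the following.

- If $P$ is integral, the answer to (GY-AUG) is always yes, and an explicit rule finds the augmentation. The rule needs neither a reference row nor boundedness (Section 3).
- The answer is no for a program with three variables, Chvátal rank one and unbounded objective. Three variables are necessary. For bounded programs, the number of degenerate pivots needed cannot be bounded in terms of $A$ (Section 4).
- (GY-AUG) is undecidable for programs of fixed dimension and Chvátal rank one, with unbounded objectives admitted. For 0/1-programs, membership in the family of Gomory-Young vectors and termination of the method are undecidable. Without the 0/1 and rank restrictions, all three problems remain undecidable for fixed $A$ and $c$ (Section 5).

Unless stated otherwise, all results refer to the minimum ratio pivots of [FSW99].

## 2 Gomory-Young Pivots and Lattice Bases

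We describe a tableau by its basic solution $x^*\in\mathcal F$ and a basis $h^1,\dots,h^n$ of the lattice $\mathbb Z^n$, so that

$$x=x^*+\sum_j y_jh^j,$$

where the $y_j$ are the nonbasic variables. The vectors $h^j$ are called the *columns*, and we put $C:=\operatorname{cone}\{h^1,\dots,h^n\}$. Every tableau satisfies $\mathcal F\subseteq x^*+C$. The initial tableau consists of $x^*=0$ and the unit vectors.

A *row* is an inequality $ax\le\beta$ of the current system, where $a$ is a row vector. The sign constraints are included. The entry of the row in column $j$ is $ah^j$. If this entry is positive, the *ratio* of the row is $(\beta-ax^*)/ah^j$. A column is *improving* if $c^Th^j>0$.

For a *pivot* one chooses an improving column $h^s$ and a row of minimum ratio in this column. Put

$$\alpha:=ah^s,\qquad \theta:=\Big\lfloor\frac{\beta-ax^*}{\alpha}\Big\rfloor,\qquad q_j:=\Big\lfloor\frac{ah^j}{\alpha}\Big\rfloor .$$

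The cut $y_s+\sum_{j\ne s}q_jy_j\le\theta$ is valid for $\mathcal F$. Its slack replaces $y_s$, which amounts to

$$x^*\leftarrow x^*+\theta h^s,\qquad h^j\leftarrow h^j-q_jh^s\quad(j\ne s),\qquad h^s\leftarrow-h^s.\tag{2}$$

One may keep old cuts as rows or discard them. All our results hold under both conventions.

We will use two consequences of (2). First, a vector $v=\sum_j y_jh^j$ keeps its coordinates $y_j$ for $j\neq s$, and its new $s$-th coordinate is

$$y_s'=-y_s-\sum_{j\ne s}q_jy_j.\tag{3}$$

Second, the new entries of the chosen row satisfy

$$0\le ah^j<\alpha\qquad(j\ne s).\tag{4}$$

The pivot is *degenerate* if $\theta=0$. This happens if and only if $x^*+h^s\notin\mathcal F$. A sequence of pivots is called a *run*.

**Definition 1** *Suppose that a possibly empty run of degenerate pivots leads from a tableau $T$ to an improving column $h^s$ with $x^*+h^s\in\mathcal F$. Then $\theta h^s$ is a* Gomory-Young vector *of $T$. If no row limits the step, we count $h^s$ itself as such a vector.*

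*Gomory-Young vectors are* exact *for (1) if every tableau that is reachable from the initial one, and whose basic solution is not optimal, has a Gomory-Young vector.*

The term is borrowed from [FSW99], where exactness is studied for augmentation networks. We first look at runs without a choice of column.

**Lemma 2** *Let $h^s$ be the only improving column, and let $C'$ be the cone after a degenerate pivot. Then $C'\cap\{v:c^Tv\ge0\}\subseteq C$ and $h^s\notin C'$.*

*Proof.* A vector $v\in C'$ has old coordinates $y_j\ge0$ for $j\ne s$. Since $c^Th^j\le0$ for these $j$, the inequality $c^Tv\ge0$ forces $y_s\ge0$. By (3), the vector $h^s$ has $y'_s=-1$. □

**Proposition 3** *Consider an infinite run of degenerate pivots in which tableau $t$ has a single improving column $v^t$, for $t=0,1,\dots$. If the numbers $c^Tv^t$ are bounded, then $x^*$ is optimal.*

*Proof.* Let $C^t$ be the cone of tableau $t$, and let $p^t:=v^t/c^Tv^t$. By Lemma 2 the points $p^t$ are pairwise distinct and lie in $C^0$.

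Suppose that $x\in\mathcal F$ is better than $x^*$, and put $g:=(x-x^*)/c^T(x-x^*)$. Then $g\in C^t$, and its coordinate with respect to $v^t$ is at least $1/c^Tv^t$. Hence

$$g-p^t\in C^t\cap\{v:c^Tv=0\}\subseteq C^0 .$$

So all $p^t$ lie in the bounded set $C^0\cap(g-C^0)$. This is impossible, because their denominators are bounded. □

**Proposition 4** *Gomory-Young vectors are exact if $n\le2$.*

*Proof.* For $n=1$ this follows from the convexity of $P$.

Let $n=2$ and let $x^*$ be non-optimal, so that every tableau for $x^*$ has an improving column. Break ties between rows by least index, and suppose that all pivots are degenerate. From the second tableau on there is exactly one improving column $v^t$, because the last pivot column has changed its sign. By Lemma 2, the points $v^t/c^Tv^t$ are the endpoints of nested half-lines in the line $c^Tv=1$. They therefore move monotonically.

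The same lemma shows that no cut of the run has a positive entry in a later pivot column. Hence the choice of the row depends on the signs of finitely many affine functions on this line, and it is eventually constant. By (4), the positive integers $\alpha$ then decrease forever, a contradiction. □

## 3 A Finite Rule for Integral Polyhedra

Even if $P=\operatorname{conv}\mathcal F$, the pivots (2) are not those of the simplex method. For $\alpha>1$ the cut is in general a new inequality. Thus there are infinitely many potential bases, and it is not enough to prevent cycling.

We combine the descent (4), on which the proofs in [Y68] and [G68] also rely, with a freezing of columns in the spirit of Bland's recursive rule [B77].

Let $a_1,\dots,a_m$ be the left-hand sides of the rows that are tight at $x^*$ when the rule starts. Each of these rows may *hold* one column. A column that is not held is *free*. At the start all columns are free.

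> **Holding Rule**
> 1. If no free column is improving, stop.
> 2. Choose any free improving column $h^s$, and let $V:=\{i:a_ih^s>0\}$. If $V=\emptyset$, return $h^s$.
> 3. If some row in $V$ holds a column, let $i$ be the largest such row. Otherwise let $i:=\min V$.
> 4. Pivot with row $i$ and column $s$. Rows $1,\dots,i$ release their columns, and row $i$ then holds column $s$. Go to 1.

The chosen row has ratio 0. So the pivot in Step 4 is legitimate and degenerate.

**Lemma 5** *The Holding Rule is finite for every program (1). If $x^*$ is not optimal, it ends in Step 2.*

*Proof.* If row $i$ holds a column, let $\alpha_i$ be the value of $\alpha$ at its most recent pivot. Otherwise put $\alpha_i:=\infty$. We claim that

$$0\le a_ih^j<\alpha_i\quad\text{for all } j\ne k,\qquad\text{whenever row $i$ holds column $k$.}\tag{5}$$

Consider a pivot with row $i$ and column $s$. Afterwards (5) is true for row $i$ by (4), and rows of smaller index hold nothing. A holding row $l>i$ has $a_lh^s\ge0$ by (5), and $l\notin V$ by Step 3. Hence $a_lh^s=0$, and the pivot does not change the entries of row $l$. This proves (5).

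By (5), the pivot decreases $\alpha_i$, and it leaves $\alpha_l$ unchanged for $l>i$. Thus $(\alpha_m,\dots,\alpha_1)$ decreases lexicographically in the well-ordered set $(\mathbb N\cup\{\infty\})^m$. The rule is therefore finite.

Now let $x\in\mathcal F$ be better than $x^*$. For $l=0,\dots,m$, let $C_l$ be the cone generated by the columns not held by any of the rows $l+1,\dots,m$, and let

$$Q_l:=\{v:\ c^Tv>0,\ a_1v\le0,\dots,a_lv\le0\}.$$

We show that at all times

$$C_l\cap Q_l\ne\emptyset\qquad(l=0,\dots,m).\tag{6}$$

For $l=0$ this says that some free column is improving, which is what we need.

Initially $x-x^*$ lies in all the sets in (6). Consider a pivot with row $i$ and column $s$, and choose $v^l\in C_l\cap Q_l$ before the pivot.

Let $l\ge i$. The set of column indices that defines $C_l$ does not change, and it contains $s$. By (3), the new coordinate of $v^l$ satisfies

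$$y'_s\ \ge\ -y_s-\sum_{j\ne s}\frac{a_ih^j}{a_ih^s}\,y_j\ =\ -\frac{a_iv^l}{a_ih^s}\ \ge\ 0.$$

So $v^l$ lies in the new cone $C_l$.

Let $l<i$. The new cone $C_l$ is the facet $y'_s=0$ of the new cone $C_i$. Since $Q_{i-1}\subseteq Q_l$, it suffices to find a point of $Q_{i-1}$ in this facet. We first find a point $w\in Q_{i-1}$ that lies in the old cone $C_i$ and has $y'_s\le0$.

- If row $i$ held no column, then $i=\min V$. We take $w:=h^s$.
- If row $i$ held column $k$, we take $w:=v^{i-1}$. This point has $y_k=0$, and (5) gives $q_j\ge0$ for $j\ne k$. So $y'_s\le0$ by (3).

The segment between $w$ and $v^i$ lies in $Q_{i-1}$ and in the old cone $C_i$, and it contains a point with $y'_s=0$. The pivot does not change the other coordinates of this point. Hence the point lies in the required facet. □

**Theorem 6** *If $P=\operatorname{conv}\mathcal F$, then Gomory-Young vectors are exact for every $c$. The Holding Rule stops in Step 1 if $x^*$ is optimal. Otherwise it returns an improving column $h^s$ with $x^*+h^s\in\mathcal F$.*

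*Proof.* By Lemma 5 it suffices to show that a returned column satisfies $x^*+h^s\in\mathcal F$. Since $V=\emptyset$, we have $x^*+\varepsilon h^s\in P$ for some $\varepsilon>0$. Write this point as a convex combination of points of $\mathcal F$ with positive weights. These points have nonnegative integral coordinates $y$. So all of them have $y_j=0$ for $j\ne s$, and one of them has $y_s\ge1$. By convexity, $x^*+h^s\in P$. □

If $P$ is integral and the optimum is finite, repeated use of the rule reaches an optimal point and recognizes it. We do not claim that the last tableau is dual feasible.

## 4 A Program without Gomory-Young Vectors

Theorem 6 does not extend to Chvátal rank one. Let $e^1,e^2,e^3$ be the unit vectors of $\mathbb R^3$, let $\delta:=(1,1,1)^T$, and consider

$$\begin{aligned}
-1&\le 2u_1-u_2-u_3\le1,\\
-1&\le 2u_2-u_1-u_3\le1,\\
-1&\le 2u_3-u_1-u_2\le1,\qquad u\in\mathbb Z^3_+ .
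\end{aligned}\tag{7}$$

Adding two suitable inequalities gives $3(u_i-u_j)\le2$, and rounding gives $u_i\le u_j$. Hence $\mathcal F=\{0,\delta,2\delta,\dots\}$, and the Chvátal rank is one.

The pivots for (7) turn out to be the reflections of the affine root system $\tilde A_2$. The reduced costs then follow Mozes' numbers game on a triangle [Mo90]. The sign argument in the following proof is the standard one for positive roots, see [BB05].

**Theorem 7** *Let $c^T\delta>0$, so that $0$ is not optimal, and let $M$ be a positive integer.*

*(a) For (7), every tableau reachable from the initial one has an improving column, and every pivot is degenerate. In particular, there is no Gomory-Young vector.*

*(b) If the row $u_1\le M$ is added, then $P$ is a polytope, and the first $M$ pivots of every run are degenerate.*

*(c) If the three linear forms in (7) are multiplied by $M$ and the rows $u_i\le1$ are added, then $\mathcal F=\{0,\delta\}$, and the first $M$ pivots of every run are degenerate.*

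*Parts (a) and (b) remain true if the cut may be derived from any row of ratio less than 1.*

*Proof.* Define $\langle u,v\rangle:=3u^Tv-(\delta^Tu)(\delta^Tv)$. Then

$$\langle e^i,e^i\rangle=2,\qquad \langle e^i,e^j\rangle=-1\quad(i\ne j),\qquad\langle\delta,\cdot\rangle=0,$$

and the six inequalities in (7) read $\langle\pm e^i,u\rangle\le1$. Call the vectors $\pm e^i+k\delta$ with $k\in\mathbb Z$ *roots*. Call $h^1,h^2,h^3$ a *root basis* if $h^1+h^2+h^3=\delta$ and if, up to order and modulo $\mathbb Z\delta$, these vectors are $e^1,e^2,e^3$ or $-e^1,-e^2,-e^3$.

(a) We show by induction that all pivots are degenerate, that the columns always form a root basis, and that every improving root in the current cone lies in the cones of all earlier tableaux.

Let $h^s$ be an improving column. It is a root, so it lies in all earlier cones. Hence no sign constraint and no old cut has a positive entry in this column.

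The six remaining rows are $\langle\pm h^j,u\rangle\le1$. The row $\langle h^s,u\rangle\le1$ has entry 2 in column $s$, and the other five have entries at most 1. So this row has ratio $1/2$, and it is the only row of ratio less than 1. The pivot is degenerate, with $q_j=\lfloor-1/2\rfloor=-1$ for $j\neq s$. If $\{s,j,k\}=\{1,2,3\}$, the new columns are

$$-h^s,\qquad h^j+h^s=\delta-h^k,\qquad h^k+h^s=\delta-h^j.\tag{8}$$

They form a root basis again.

Let $v$ be an improving root in the new cone. Its coordinates in the old basis are, up to order, $(l\pm1,l,l)$ for an integer $l$. So $v$ lies in the old cone $C$ or in $-C$. In the second case the two coordinates that the pivot preserves are both nonnegative and nonpositive, hence zero. Then $v=-h^s$, which is not improving. Thus $v\in C$, and the induction is complete.

An improving column always exists, because $\sum_jc^Th^j=c^T\delta>0$.

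(b) By (8), after $t$ of these pivots all components of the columns have absolute value at most $t+1$. For $t<M$ the new row therefore cannot have a ratio less than 1, and the run proceeds as in (a). Boundedness follows from $3(u_i-u_1)\le 2$.

(c) Scaling does not change the numbers $q_j$. The row used in (a) now has ratio $1/(2M)$, which is still the unique minimum among the six rows. For $t<M$, no row $u_i\le1$ has a ratio below $1/M$. □

In (b) the matrix is fixed, so the bound of [CGST86] has no counterpart for the number of degenerate pivots. In (b) and (c) this number is exponential in the encoding length for fixed $c$, whatever pivot rule is used.

The following special case is needed in Section 5.

**Example 8** Let $c=(1,1,-1)^T$. For $k,l\ge0$ consider the root basis

$$B(k,l):=\{e^1+k\delta,\ \ e^2+l\delta,\ \ e^3-(k+l)\delta\}.$$

The initial basis is $B(0,0)$. The reduced costs of $B(k,l)$ are $k+1$, $l+1$ and $-(k+l+1)$. A pivot in the first column gives

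$$\{-e^1-k\delta,\ \ -e^2-(l-1)\delta,\ \ -e^3+(k+l+1)\delta\},$$

with reduced costs $-(k+1)$, $-l$ and $k+l+2$. The next pivot is forced and leads to $B(k+1,l)$. In the same way, a pivot in the second column of $B(k,l)$ leads in two steps to $B(k,l+1)$.

Thus every improving column of every run is congruent to $e^1$, $e^2$ or $-e^3$ modulo $\mathbb Z\delta$. In particular, it satisfies

$$u_3-u_1\le0\qquad\text{and}\qquad u_3-u_2\le0.\tag{9}$$

## 5 Gomory-Young Vectors and Counter Machines

In view of Theorems 6 and 7, one would like a criterion for the existence of a Gomory-Young vector. We show that no algorithmic criterion exists. For linear programs, computations have been encoded in the runs of particular simplex rules [APR14], [DS15]. Here the computation is unbounded, and the ratio test alone carries it out.

A *two-counter machine* has finitely many states, among them a start state $r_0$ and a halting state $r_*\ne r_0$. It has two counters with values in $\mathbb Z_+$. Every state other than $r_*$ carries one instruction of one of the following types:

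- increase counter $i$ by one and go to $r'$;
- if counter $i$ is zero, go to $r'$; otherwise decrease it by one and go to $r''$.

The first type gives one *transition*. The second gives two, of which the first is the *zero branch*.

By a theorem of Minsky [Mi67], there is a fixed machine for which it is undecidable, given $k\in\mathbb Z_+$, whether it halts when started with counters $(k,0)$. We may assume that no transition is a loop and that no two transitions have the same source and the same target. To achieve this, route every transition through two new states that increase and then decrease counter 1. The new zero branch is never taken, and we let it return to the first of the two new states.

We introduce a variable $x_0$ and a variable $z_\tau$ for each transition $\tau$. The corresponding unit vectors are $d^0$ and $d^\tau$. Let $\Delta_i(\tau)\in\{-1,0,1\}$ be the effect of $\tau$ on counter $i$, and put $(k_1,k_2):=(k,0)$. As in the state equation of a Petri net, define the linear forms

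$$\omega:=\sum_\tau z_\tau,\qquad
\kappa_i:=k_ix_0+\sum_\tau\Delta_i(\tau)z_\tau,\qquad
\sigma_r:=[r=r_0]\,x_0+\sum_{\tau\text{ into }r}z_\tau-\sum_{\tau\text{ out of }r}z_\tau .$$

Here $[r=r_0]$ is 1 if $r=r_0$ and 0 otherwise. We abbreviate $\sigma_*:=\sigma_{r_*}$.

Let $\tau_1,\tau_2,\dots$ be the transitions that the machine executes, and put

$$p^t:=d^0+d^{\tau_1}+\dots+d^{\tau_t}.$$

At $p^t$ we have $\omega=t$, and $\kappa_1,\kappa_2$ are the counters after $t$ steps. Moreover, $\sigma_r$ is 1 for the current state and 0 for all other states.

For a transition $\tau$ from $r$ to $r'$, let $\zeta_\tau:=x_0-2\kappa_i$ if $\tau$ is a zero branch for counter $i$, and let $\zeta_\tau:=0$ otherwise. The *machine rows* are

$$\begin{aligned}
a_\tau&:=12x_0+5\omega+3(\sigma_r-\sigma_{r'})+\zeta_\tau&&\le1\qquad\text{for all }\tau,\\
a_*&:=12x_0+5\omega+3\sigma_*&&\le1 .
\end{aligned}\tag{10}$$

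The common term $12x_0+5\omega$ does not affect which of these rows has the largest entry. Its purpose is to control the rounding.

The coefficient of $z_{\tau'}$ in $\sigma_r-\sigma_{r'}$ is $-2$ for $\tau'=\tau$, and it lies between $-1$ and $2$ otherwise. Its coefficient in $\zeta_\tau$ is 0 for $\tau'=\tau$, and it lies between $-2$ and $2$ otherwise. Hence

$$a_\tau d^\tau=-1,\qquad0\le a_\tau d^{\tau'}\le13\quad(\tau'\ne\tau),\qquad a_*d^{\tau}\in\{5,8\}.\tag{11}$$

Call a basis *centered at $p$* if it consists of $p$ and the vectors $d^\tau$, except that for at most one *exceptional* index $\rho$ the vector $d^\rho$ is replaced by $d^\rho-p$.

**Lemma 9** *Consider a basis centered at $p$ and an index $\tau$ that is not exceptional. Let the row $a$ satisfy $\alpha:=ap>0$, $ad^\tau=-1$, and $0\le ad^{\tau'}<\alpha$ for all $\tau'\ne\tau$. Then the pivot with row $a$ and column $p$ gives the basis centered at $p+d^\tau$ with exceptional index $\tau$.*

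*Proof.* The entries of the columns $d^\tau$ and $d^\rho-p$ lie in $[-\alpha,0)$. By (2), these columns become $p+d^\tau$ and $d^\rho$. The column $p$ becomes $-p=d^\tau-(p+d^\tau)$. All other columns have entries in $[0,\alpha)$ and do not change. □

**Lemma 10** *Consider the maximization of $x_0$ over the nonnegative integral solutions of (10). If the machine executes at least $t$ steps, then the first $t$ pivots are uniquely determined and degenerate, and they lead to a basis centered at $p^t$. Its only improving column is $p^t$, and this column lies in all earlier cones.*

*If the machine halts after $t$ steps, the next pivot is also unique and degenerate, and it leaves no improving column.*

*Proof.* The initial basis is centered at $p^0=d^0$. Suppose that the basis is centered at $p^t$, with exceptional index $\tau_t$ if $t\ge1$. The objective takes the value 1 on $p^t$, and the value 0 or $-1$ on the other columns.

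The cone of a basis centered at $p^{t'}$ contains $p^{t'}$ and all $d^\tau$. It therefore contains $p^t$ for $t\ge t'$. Consequently, no sign constraint and no old cut has a positive entry in column $p^t$.

All machine rows have right-hand side 1, so the ratio test selects the largest entry. After subtracting $12+5t$, the entries in column $p^t$ are as follows.

| row | entry minus $(12+5t)$ |
|---|---|
| $a_\tau$, where $\tau$ does not leave the current state | at most $1$ |
| $a_\tau$, where $\tau$ leaves it and changes a counter | $3$ |
| $a_\tau$, where $\tau$ leaves it and is a zero branch for counter $i$ | $4-2\kappa_i$ |
| $a_*$ | $3$ in state $r_*$, and $0$ otherwise |

So the largest entry $\alpha$ is $15+5t$ or $16+5t$. If the machine has not halted, it is attained only by $a_{\tau_{t+1}}$. If the machine has halted, it is attained only by $a_*$. In both cases the pivot is degenerate.

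In the first case $\tau_{t+1}\ne\tau_t$, since there are no loops, and Lemma 9 applies by (11). In the second case (2) and (11) show that the new columns are $-p^t$ and all the $d^\tau$. None of them is improving. □

We now couple the machine with the program of Section 4, in such a way that halting opens a way out of the degenerate pivots.

**Theorem 11** *There is a constant $N$ such that the following questions are undecidable for programs (1) of Chvátal rank one with at most $N$ variables and constraints.*

*(a) Does the method reach a tableau without improving column? This holds even if $P\subseteq[0,1]^n$, $\mathcal F=\{0\}$, and there is never a choice of pivot column or pivot row.*

*(b) Is a given augmentation vector for the point $0$ a Gomory-Young vector of the initial tableau? This holds even if $P\subseteq[0,1]^n$.*

*(c) Does the initial tableau have any Gomory-Young vector? Here the objective is unbounded, and an augmentation vector in $\{0,1\}^n$ is given. In particular,* (GY-AUG) *is undecidable.*

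*Proof.* For each question we construct from $k$ a program, with a fixed number of variables and constraints, for which the answer is yes if and only if the machine halts.

For (a) we take the program of Lemma 10. All coefficients of $a_*$ are at least 5. So $P\subseteq[0,1]^n$, and dividing $a_*\le1$ by 5 and rounding gives the cut $2x_0+\omega\le0$. Hence $\mathcal F=\{0\}$ and the rank is one. The claim follows from Lemma 10.

For (b) and (c) we add variables $u\in\mathbb Z_+^3$, and we regard $e^1,e^2,e^3,\delta$ as vectors of the larger space. We maximize $x_0+u_1+u_2-u_3$ subject to (10) and the *coupling rows*

$$\sigma_*-u_1+u_3\le0,\qquad\sigma_*-u_2+u_3\le0,\qquad\sigma_*\le0.\tag{12}$$

In case (b) we add the bounds $u_i\le1$. In case (c) we add the rows (7). In both cases $\delta$ is an augmentation vector for $0$.

One round of cuts forces $x_0=0$ and $z=0$. In case (b) it leaves the integral polytope $\{u: 0\le u_3\le u_i\le1,\ i=1,2\}$, and in case (c) it leaves the ray spanned by $\delta$. So the rank is one.

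*Suppose that the machine does not halt.* We claim that after any run of degenerate pivots the columns split into two blocks. The first block is a basis of the $(x_0,z)$-space centered at some $p^t$. The second is a basis of the $u$-space, namely the unit basis in case (b) and one of the bases of Example 8 in case (c).

We argue by induction. Since $\sigma_*$ vanishes at every $p^t$, and by (9), no coupling row has a positive entry in an improving column. Every other row, old cuts included, involves the variables of one block only. Therefore a pivot in one block is selected and carried out as if the other block were absent, and it does not change the other block.

The first block thus behaves as in Lemma 10. In case (c) the second block behaves as in Example 8. In case (b) its improving columns $e^1,e^2$ are feasible, so it admits no degenerate pivot. This proves the claim.

It follows that in case (b) the only Gomory-Young vectors are $e^1$ and $e^2$. In case (c) there are none.

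*Suppose that the machine halts after $T$ steps.* Since $\sigma_*$ vanishes at $p^t$ for $t<T$, we can carry out $T$ pivots in the first block. Then $p:=p^T$, $e^1$, $e^2$ and $e^3$ are columns, and $\sigma_*$ takes the value 1 at $p$.

We now use the three coupling rows in turn. The table follows these four columns. Their updates do not depend on the remaining columns. The pivot entry is boxed.

| columns | row | entries |
|---|---|---|
| $p,\ \ e^1,\ \ e^2,\ \ e^3$ | $\sigma_*-u_1+u_3$ | $\boxed1,\ -1,\ 0,\ 1$ |
| $-p,\ \ e^1+p,\ \ e^2,\ \ e^3-p$ | $\sigma_*-u_2+u_3$ | $-1,\ \boxed1,\ -1,\ 0$ |
| $e^1,\ \ -e^1-p,\ \ e^1+e^2+p,\ \ e^3-p$ | $\sigma_*$ | $0,\ -1,\ \boxed1,\ -1$ |
| $e^1,\ \ e^2,\ \ -e^1-e^2-p,\ \ \delta$ | | |

The three pivot columns have reduced costs 1, 2 and 3, and the three rows have ratio 0. So the pivots are legitimate and degenerate. The column $\delta$ is improving and feasible. The step length is 1 in case (b), and it is unlimited in case (c). In both cases $\delta$ is a Gomory-Young vector. □

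**Corollary 12** *For each of the three questions, no computable function of the input bounds the length of a shortest run that confirms a positive answer.*

*Proof.* There are only finitely many runs of a given length, and they can be enumerated. Such a bound would therefore decide the question. □

For a fixed matrix there is a finite test set that supplies augmentation vectors for all right-hand sides [Gr75]. Fixing the matrix does not make Gomory-Young vectors computable.

**Theorem 13** *For each of the three questions in Theorem 11 there are a fixed matrix $A$ and a fixed objective $c$ such that the question is undecidable with $b$ as the only input. In (a) and (b), $P$ is a polytope. The conditions $P\subseteq[0,1]^n$, $\mathcal F=\{0\}$ and rank one are not claimed here.*

*Proof.* So far $k$ enters only through the term $kx_0$ in $\kappa_1$. We introduce two more variables $z_1,z_2$, add both to $\omega$, and replace $kx_0$ by $z_1$. We give the machine rows the right-hand side $5k+6$, and we add the *loading rows*

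$$2x_0-z_1+z_2\le1,\qquad x_0+z_1-z_2\le1 .$$

Now $A$ and $c$ do not depend on $k$. The row $a_*$ still bounds $x_0$ and $z$. The new variables have coefficient 3 or 5 in every machine row, so they can be treated as two further indices in Lemma 9.

We claim that for $t\le2k$ the basis after $t$ pivots in the first block is centered at

$$d^0+\lceil t/2\rceil d^1+\lfloor t/2\rfloor d^2 .$$

In this column the loading rows have the entries $(2,1)$ for even $t$ and $(1,2)$ for odd $t$. For $t<2k$ the machine rows have entries at most $16+5t<2(5k+6)$. So the loading row with entry 2 is the unique row of minimum ratio. The pivot is degenerate, and Lemma 9 applies with $\tau=1$ for even $t$ and with $\tau=2$ for odd $t$. This proves the claim.

After $2k$ pivots the improving column encodes the state $r_0$ and the counters $(k,0)$. For $t\ge2k$ the largest entry of a machine row is at least $15+5t>2(5k+6)$. Its ratio is therefore less than $1/2$, while the loading rows keep the ratios $1/2$ and $1$.

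Throughout, sign constraints and old cuts are excluded as in Lemma 10, and the coupling rows vanish on the improving column of the first block until the machine halts. The proofs of Lemma 10 and of the three equivalences in Theorem 11 now apply with the time shifted by $2k$. □

Two limits of these results should be noted. First, Theorems 11 and 13 depend on the minimum ratio rule. With the wider choice of rows in [Y68] and [G68], the program of Lemma 10 is solved by a single pivot with the row $a_*$. Second, our programs without any Gomory-Young vector at a non-optimal point have an unbounded objective. For polytopes we have shown that the first augmentation can require arbitrarily many pivots with a fixed matrix, and that the finite set of Gomory-Young vectors cannot be computed. We do not know whether this set can be empty at a non-optimal point of a polytope.
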